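# A Short Proof of Design Consistency for the Local Polynomial Regression Estimator under Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Kim, Breidt and Opsomer that the local polynomial regression estimator of a finite population total is asymptotically design-unbiased and design consistent under two-stage sampling. The proof covers every polynomial degree, bandwidth sequence and design that they allow, uses no Taylor expansion, and gives a rate. It needs three conditions that their assumptions leave unstated: a nonnegative kernel, a covariate density bounded above and away from zero, and a bounded study variable. The first ensures that the estimator exists, and the theorem is false if either of the others is simply omitted. The same lemmas give consistency of their variance estimator when the kernel is positive at the origin. We show that their mean squared error formula is false in general, and prove it for local constant fits, for negatively associated designs, and for designs that do not depend on the population values.

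**Keywords:** Cluster sampling, inclusion probabilities, model-assisted estimation, ridge regression.

## 1 Introduction

A model-assisted survey estimator predicts the study variable from auxiliary information and corrects the predictions with design-weighted residuals. Its justification is that it remains design consistent even when the predictions are poor. This takes some proof, because the same sample supplies both the predictions and the correction.

Robinson and Särndal (1983) gave such a proof for linear regression. Breidt and Opsomer (2000) treated local polynomial regression under element sampling. They expand each local fit as a function of several estimated totals and a ridge parameter, bound the derivatives and the remainder, and deduce mean square convergence of the fits. Kim, Breidt and Opsomer (2009), henceforth KBO, state three theorems for two-stage sampling. For proofs they refer to an extension of that argument in Kim (2004), which we have not consulted. Somé and Dimzouré (2026) follow the same route for asymmetric kernels. Recent general theories concern either cross-fitted estimators (An, Dagdoug, Haziza and Tillé, 2026) or strongly Rayleigh designs (Sinai, Lei, Luo and Zheng, 2026).

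In this paper, we prove the main theorem of KBO, their Theorem 1, from one inequality that holds for every sample. Suppose there are $M$ clusters and the bandwidth is $h$. If a local sample moment matrix is well conditioned, subtracting two sets of normal equations shows that the sample fit is close to a population fit. Poor conditioning has probability $O\{(Mh)^{-2}\}$, and the ridge penalty keeps the fit within $O(M^{3/2}h)$ even then. The product of these two bounds is $O\{(Mh^2)^{-1/2}\}$, which vanishes under KBO's bandwidth condition. No derivatives, remainder estimates or mean square convergence of the fits are needed, and one counting lemma handles both sampling stages.

Several ingredients are familiar. Comparing with a difference estimator and sorting moments by coincident indices follow Breidt and Opsomer (2000), as does the outline of our treatment of the variance. Eigenvalue bounds for local moment matrices are standard (Tsybakov, 2009, Section 1.6). Fan (1993) used a small ridge to control the moments of a local linear fit. What we add is the short combination, and a bound on the fit sharp enough that fourth moments of the design suffice.

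Sections 1.1 and 1.2 define the design and the estimator. Section 2 states the results. Section 3.1 contains the whole proof of the main theorem, and Section 3.2 treats KBO's other two theorems. Section 4 gives counterexamples that explain our conditions, which are listed in the Appendix.

### 1.1 Two-stage design and notation

The population consists of clusters $U_i$, $i\in C=\{1,\dots,M\}$, with known scalar covariates $x_i$ and totals $t_i=\sum_{k\in U_i}y_k$. The target is $t_y=\sum_{i\in C}t_i$. A sample $s$ of $m$ clusters is drawn, with membership indicators $I_i$ and inclusion probabilities $\pi_i$ and $\pi_{ij}$, where $\pi_{ii}=\pi_i$.

Each selected cluster yields a subsample $s_i$, with inclusion probabilities $\pi_{k|i}$ and $\pi_{kl|i}$. The statistics

$$
\hat t_i=\sum_{k\in s_i}\frac{y_k}{\pi_{k|i}},\qquad
\hat V_i=\sum_{k,l\in s_i}\frac{\pi_{kl|i}-\pi_{k|i}\pi_{l|i}}{\pi_{kl|i}}\frac{y_k}{\pi_{k|i}}\frac{y_l}{\pi_{l|i}}
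$$

are conditionally unbiased for $t_i$ and for the second-stage variance $V_i$ of $\hat t_i$. We write $E_p$ and $P_p$ for expectation and probability over both stages, and put

$$
D_i=\frac{I_i}{\pi_i}-1,\qquad T_i=\frac{I_i\hat t_i}{\pi_i}-t_i .
$$

### 1.2 The Local Polynomial Regression Estimator

The working model $\xi$ is $t_i=\mu(x_i)+\varepsilon_i$. Fix a degree $q\ge0$, a constant $\delta>0$, a kernel $K$ and a bandwidth $h=h_M$, and let $u_{ij}=(x_j-x_i)/h$. The sample fit $\hat\mu_i$ of KBO's equation (11) is the intercept $\gamma_0$ of the minimizer of

$$
\sum_{j\in s}\frac{K(u_{ij})}{\pi_jh}\Big\{\hat t_j-\sum_{l=0}^q\gamma_l(x_j-x_i)^l\Big\}^2+\frac{\delta}{M^2}\sum_{l=0}^q\gamma_l^2 . \tag{1}
$$

The estimator of the total is

$$
\tilde t_y=\sum_{i\in s}\frac{\hat t_i-\hat\mu_i}{\pi_i}+\sum_{i\in C}\hat\mu_i
=t_y+\sum_{i\in C}(T_i-\hat\mu_iD_i). \tag{2}
$$

It is convenient to rescale. Define

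$$
\mathbf z_{ij}=(1,u_{ij},\dots,u_{ij}^q)',\qquad K_{ij}=\frac{K(u_{ij})}{Mh},\qquad
\boldsymbol\Lambda=\frac{\delta}{M^3}\operatorname{diag}(1,h^{-2},\dots,h^{-2q}).
$$

Substituting $\beta_l=h^l\gamma_l$ in (1) and dividing by $M$ gives the criterion

$$
Q_i(\boldsymbol\beta)=\sum_{j\in s}\frac{K_{ij}}{\pi_j}(\hat t_j-\mathbf z_{ij}'\boldsymbol\beta)^2+\boldsymbol\beta'\boldsymbol\Lambda\boldsymbol\beta .
$$

Let

$$
\mathbf S_i=\sum_{j\in C}K_{ij}\mathbf z_{ij}\mathbf z_{ij}',\qquad \mathbf A_i=\mathbf S_i+\boldsymbol\Lambda,\qquad \mathbf b_i=\sum_{j\in C}K_{ij}\mathbf z_{ij}t_j .
$$

The minimizer of $Q_i$ is $\hat{\boldsymbol\beta}_i=\hat{\mathbf A}_i^{-1}\hat{\mathbf b}_i$, where

$$
\hat{\mathbf A}_i=\mathbf A_i+\sum_{j\in C}K_{ij}\mathbf z_{ij}\mathbf z_{ij}'D_j,\qquad
\hat{\mathbf b}_i=\mathbf b_i+\sum_{j\in C}K_{ij}\mathbf z_{ij}T_j . \tag{3}
$$

Thus $\hat\mu_i=\mathbf e_1'\hat{\boldsymbol\beta}_i$, with $\mathbf e_1=(1,0,\dots,0)'$. We compare this fit with $\bar\mu_i=\mathbf e_1'\boldsymbol\beta_i$, where $\boldsymbol\beta_i=\mathbf A_i^{-1}\mathbf b_i$. Because both fits contain the ridge, we never need $\boldsymbol\Lambda$ to be small.

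KBO's variance formula uses the unpenalized population fit $\mu_i=\mathbf e_1'\mathbf S_i^{-1}\mathbf b_i$. The corresponding difference estimator $t_y^*=t_y+\sum_{i\in C}(T_i-\mu_iD_i)$ is design-unbiased. Conditioning on $s$ shows that the design variance of $t_y^*/M$ is

$$
\mathrm{AMSE}=\frac1{M^2}\sum_{i,j\in C}(t_i-\mu_i)(t_j-\mu_j)\frac{\pi_{ij}-\pi_i\pi_j}{\pi_i\pi_j}+\frac1{M^2}\sum_{i\in C}\frac{V_i}{\pi_i}.
$$

## 2 Properties

Limits are taken as $M\to\infty$, and "with probability one" refers to the generation of the population. We use KBO's assumptions A1–A9 together with three standing conditions:

- **B1** *The kernel $K$ is nonnegative.*
- **B2** *The covariate density $f$ is bounded above and away from zero on its support.*
- **B3** *The $y_k$ are uniformly bounded.*

Condition B1 is what makes the ridge guarantee existence of the fit, as KBO assert it does. Condition B2 follows from A2 when $f$ is continuous. Condition B3 follows from A1 and A3 when the $y_k$ are nonnegative. Section 4.2 shows that neither B2 nor B3 can simply be dropped from the main theorem.

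### 2.1 Asymptotic Unbiasedness and Consistency

**Theorem 1** *Under A1–A9 and B1–B3, with probability one,*

$$
E_p\left|\frac{\tilde t_y-t_y}{M}\right|=O\{(Mh^2)^{-1/2}\}.
$$

*Hence $\tilde t_y$ is asymptotically design-unbiased and design consistent: with probability one,*

$$
E_p\left[\frac{\tilde t_y-t_y}{M}\right]\to0\quad\text{and}\quad P_p(|\tilde t_y-t_y|>M\eta)\to0\ \text{ for every }\eta>0 .
$$

### 2.2 Mean Squared Error and Variance Estimation

KBO's Theorem 2 asserts that, with probability one,

$$
mE_p\left(\frac{\tilde t_y-t_y}{M}\right)^2=m\,\mathrm{AMSE}+o(1). \tag{4}
$$

This can fail under A1–A9 and B1–B3, as Section 4.1 shows. The next result says that only rare samples are responsible, and that (4) holds for many usual designs.

Recall that the $I_i$ are *negatively associated* if coordinatewise nondecreasing functions of disjoint sets of them have nonpositive covariance. Examples include simple random and stratified simple random sampling (Joag-Dev and Proschan, 1983), and conditional Poisson, Sampford and Pareto sampling (Brändén and Jonasson, 2012).

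**Theorem 2** *Under A1–A9 and B1–B3, the following hold with probability one.*

*(a) We have $\tilde t_y-t_y^*=o_p(M^{1/2})$, and there are events $G=G_M$ with $P_p(G)\to1$ such that*

$$
mE_p\left[\left(\frac{\tilde t_y-t_y}{M}\right)^21_G\right]=m\,\mathrm{AMSE}+o(1).
$$

*(b) Equation (4) holds if (i) $q=0$, or (ii) the $I_i$ are negatively associated, or (iii) the first-stage design does not depend on the population values $x_i$ and $y_k$.*

For variance estimation, let $\Gamma_{ij}=(\pi_{ij}-\pi_i\pi_j)/(\pi_i\pi_j\pi_{ij})$ and

$$
\hat V=\frac1{M^2}\sum_{i,j\in s}\Gamma_{ij}(\hat t_i-\hat\mu_i)(\hat t_j-\hat\mu_j)+\frac1{M^2}\sum_{i\in s}\frac{\hat V_i}{\pi_i}.
$$

**Theorem 3** *Assume A1–A9 and B1–B3. If $K(0)>0$, or if one of (i)–(iii) holds, then $mE_p|\hat V-\mathrm{AMSE}|\to0$ with probability one.*

This is the conclusion of KBO's Theorem 3. We do not settle the case in which $K(0)=0$ and none of (i)–(iii) holds.

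## 3 Proofs

Throughout, $M$ is sufficiently large. The letter $c$ denotes a positive constant that may change between occurrences but does not depend on $M$, the cluster or the sample. Norms are Euclidean or spectral, and $\succeq$ is the positive semidefinite order. The assumptions make $t_j$, $\hat t_j$, $\hat V_j$, $D_j$ and $T_j$ uniformly bounded. They also give $m\ge M/c$, $h\le1$ and $Mh\ge M^{1/2}$.

### 3.1 Proof of Theorem 1

We need one lemma each for the covariates, the design and the ridge. Let $J_i=\{j\in C:|u_{ij}|\le1\}$, so that $K_{ij}=0$ for $j\notin J_i$.

**Lemma 1** *There is a constant $\kappa>0$ such that, with probability one, for all large $M$ and all $i\in C$, we have $|J_i|\le cMh$ and $\mathbf S_i\succeq\kappa\mathbf I$.*

*Proof.* By A4, there are $0\le a<a'\le1$ such that $K$ is bounded away from zero on $[a,a']$ and on $[-a',-a]$. Put $\tau=(a'-a)/(2q+2)$, and divide $[a_x,b_x]$ into equal cells of length between $\tau h/2$ and $\tau h$.

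The number of clusters in a cell is binomial, with mean of exact order $Mh$ by B2. By Chernoff's bound, a binomial variable with mean $\nu$ falls outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$. So every cell contains between $Mh/c$ and $cMh$ clusters, except with probability at most $cM\exp(-M^{1/2}/c)$. By the Borel–Cantelli lemma, this holds for all large $M$ with probability one. The bound on $|J_i|$ follows.

One of the intervals $x_i\pm h[a,a']$ lies in $[a_x,b_x]$, and it contains $2q+1$ consecutive cells. Taking one cluster from every other cell, form at least $Mh/c$ disjoint groups of $q+1$ clusters. Within a group, the $u_{ij}$ lie in $[-1,1]$ and are at least $\tau/2$ apart. The Vandermonde matrix $\mathbf Z$ with rows $\mathbf z_{ij}'$ therefore has bounded entries and a determinant bounded away from zero, so $\mathbf Z'\mathbf Z\succeq\mathbf I/c$. Each group thus contributes at least $\mathbf I/(cMh)$ to $\mathbf S_i$. The remaining terms are positive semidefinite by B1. ∎

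From now on, fix a population sequence for which Lemma 1 holds. Then $\sum_jK_{ij}$, $\|\mathbf A_i^{-1}\|$, $\|\boldsymbol\beta_i\|$, $|\bar\mu_i|$ and $|\mu_i|$ are all at most $c$.

**Lemma 2** *Let each of $Y^{(1)},\dots,Y^{(4)}$ be either of the sequences $D$ and $T$. For every $J\subset C$,*

$$
\sum_{i,j,k,l\in J}\left|E_p\big[Y^{(1)}_iY^{(2)}_jY^{(3)}_kY^{(4)}_l\big]\right|\le c|J|^2 .
$$

*Proof.* Condition on $s$. By A9, factors from different clusters are then independent. A factor whose index $j$ occurs once has conditional mean $D_j$ or $t_jD_j$, a bounded multiple of $I_j-\pi_j$.

If all four indices differ, the expectation is therefore $O(M^{-2})$ by A7(a). If exactly three differ, let $i$ be the repeated one. The product of its two factors has a conditional mean that is a bounded function of $I_i$, and so equals $\alpha+\alpha'(I_i-\pi_i)$ with bounded constants. The expectation is then $O(M^{-1})$ by A6 and A7(d). The other $O(|J|^2)$ terms are bounded. The sum is at most

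$$
c\,(|J|^4M^{-2}+|J|^3M^{-1}+|J|^2)\le 3c|J|^2 . \qquad ∎
$$

In particular, for $Y=D$ or $Y=T$ and nonrandom coefficients $a_j$,

$$
E_p\Big(\sum_{j\in J}a_jY_j\Big)^4\le c|J|^2\max_j|a_j|^4 . \tag{5}
$$

**Lemma 3** *For every sample and every $i\in C$, $|\hat\mu_i|\le cM^{3/2}h$.*

*Proof.* Write $\hat{\boldsymbol\beta}_i=(\hat\mu_i,\hat\beta_{i1},\dots,\hat\beta_{iq})'$. For $l\ge1$,

$$
\delta M^{-3}h^{-2l}\hat\beta_{il}^2\le Q_i(\hat{\boldsymbol\beta}_i)\le Q_i(\mathbf 0)\le c,
$$

so $|\hat\beta_{il}|\le cM^{3/2}h$. The normal equation for the intercept is

$$
\Big(\frac{\delta}{M^3}+\sum_{j\in s}\frac{K_{ij}}{\pi_j}\Big)\hat\mu_i=\sum_{j\in s}\frac{K_{ij}}{\pi_j}\Big(\hat t_j-\sum_{l=1}^q\hat\beta_{il}u_{ij}^l\Big).
$$

The weights are nonnegative and vanish unless $|u_{ij}|\le1$. Hence

$$
|\hat\mu_i|\le\max_{j\in s}|\hat t_j|+\sum_{l=1}^q|\hat\beta_{il}|\le cM^{3/2}h . \qquad ∎ \tag{6}
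$$

*Proof of Theorem 1.* Let $\Delta_i=\|\hat{\mathbf A}_i-\mathbf A_i\|+\|\hat{\mathbf b}_i-\mathbf b_i\|$. Each entry of the sums in (3) has at most $cMh$ nonzero coefficients, each of size at most $c/(Mh)$. So (5) gives

$$
E_p\Delta_i^4\le c(Mh)^{-2}. \tag{7}
$$

Subtracting the population normal equations from the sample ones gives

$$
\hat{\boldsymbol\beta}_i-\boldsymbol\beta_i=\hat{\mathbf A}_i^{-1}\mathbf v_i,\qquad
\mathbf v_i=(\hat{\mathbf b}_i-\mathbf b_i)-(\hat{\mathbf A}_i-\mathbf A_i)\boldsymbol\beta_i , \tag{8}
$$

and $\|\mathbf v_i\|\le c\Delta_i$. Let $G_i$ be the event that $\hat{\mathbf A}_i\succeq(\kappa/2)\mathbf I$. On $G_i$, (8) gives $|\hat\mu_i-\bar\mu_i|\le c\Delta_i$. Off $G_i$, Lemma 1 forces $\Delta_i>\kappa/2$, and we use Lemma 3. For every sample, therefore,

$$
|\hat\mu_i-\bar\mu_i|\le c\Delta_i+cM^{3/2}h\,\Delta_i^4 .
$$

Taking expectations and using (7),

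$$
E_p|\hat\mu_i-\bar\mu_i|\le c(Mh)^{-1/2}+cM^{3/2}h(Mh)^{-2}\le c(Mh^2)^{-1/2}.
$$

Finally, by (2),

$$
E_p|\tilde t_y-t_y|\le E_p\Big|\sum_{i\in C}(T_i-\bar\mu_iD_i)\Big|+c\sum_{i\in C}E_p|\hat\mu_i-\bar\mu_i| .
$$

The first term is at most $cM^{1/2}$ by (5) with $J=C$, and the second is at most $cM(Mh^2)^{-1/2}$. This proves the rate. The two limits follow from A5 and Markov's inequality. ∎

This proof uses nothing about the study variable except its boundedness.

### 3.2 Proofs of Theorems 2 and 3

We use Hoeffding's (1963) inequality: independent centered variables with $|X_j|\le a_j$ satisfy $P(|\sum_j X_j|\ge\eta)\le2\exp\{-\eta^2/(2\sum_j a_j^2)\}$.

We first show that, with probability one,

$$
\max_{i\in C}|\bar\mu_i-\mu_i|\to0 . \tag{9}
$$

Write $\bar\mu_i-\mu_i=\sum_{j\in J_i}a_{ij}t_j$, where $a_{ij}=K_{ij}\mathbf e_1'(\mathbf A_i^{-1}-\mathbf S_i^{-1})\mathbf z_{ij}$ depends only on the covariates. We have $|a_{ij}|\le c/(Mh)$. Since $\sum_jK_{ij}\mathbf z_{ij}=\mathbf S_i\mathbf e_1$, we also have $\sum_ja_{ij}=-\mathbf e_1'\mathbf A_i^{-1}\boldsymbol\Lambda\mathbf e_1=O(M^{-3})$. Uniform continuity of $\mu$ now gives $\max_i|\sum_ja_{ij}\mu(x_j)|\to0$. By Hoeffding's inequality, $\max_i|\sum_ja_{ij}\varepsilon_j|$ exceeds $\eta$ with $\xi$-probability at most $2M\exp(-\eta^2Mh/c)$. This is summable in $M$, which proves (9).

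*Proof of Theorem 2.* Put $L_i=\mathbf e_1'\mathbf A_i^{-1}\mathbf v_i$ and $R_i=\hat\mu_i-\bar\mu_i-L_i$. By (8),

$$
R_i=-\mathbf e_1'\hat{\mathbf A}_i^{-1}(\hat{\mathbf A}_i-\mathbf A_i)\mathbf A_i^{-1}\mathbf v_i ,
$$

so $|R_i|\le c\Delta_i^2$ on $G_i$. Since $\mathbf v_i$ is bounded, $|R_i|\le|\hat\mu_i|+c$ always. Write $t_y^*-\tilde t_y=Z+W$, where

$$
Z=\sum_iD_i(\bar\mu_i-\mu_i)+\sum_iD_iL_i+\sum_iD_iR_i1_{G_i},\qquad W=\sum_iD_iR_i1_{G_i^c}.
$$

The first sum in $Z$ has second moment $o(M)$ by (5) and (9). The second is a linear combination of the products $D_iT_j$ and $D_iD_j$, with nonrandom coefficients of size at most $c/(Mh)$. By Lemma 2 with $J=C$, its second moment is at most $cM^2(Mh)^{-2}$. The third obeys the same bound by (7) and the Cauchy–Schwarz inequality. Since $h^{-2}=o(M)$, we obtain $E_pZ^2=o(M)$.

For (a), let $G=\bigcap_iG_i$. By (7),

$$
P_p(G_i^c)\le c(Mh)^{-2}, \tag{10}
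$$

so $P_p(G^c)\le c/(Mh^2)\to0$. On $G$ we have $W=0$, which gives $\tilde t_y-t_y^*=o_p(M^{1/2})$. Also $E_p(t_y^*-t_y)^4\le cM^2$ by (5). Two applications of the Cauchy–Schwarz inequality give

$$
E_p[(\tilde t_y-t_y)^21_G]=E_p[(t_y^*-t_y)^21_G]+o(M)=M^2\,\mathrm{AMSE}+o(M).
$$

For (b), it is enough that $E_pW^2=o(M)$. This follows from

$$
\max_iE_p[(1+\hat\mu_i^2)1_{G_i^c}]=o(M^{-1}). \tag{11}
$$

In case (i), the first inequality in (6) shows that $\hat\mu_i$ is bounded, so (10) gives (11). In the other cases, by Lemma 3, it suffices to show that $\max_iP_p(G_i^c)\le M^{-4}$ for large $M$.

In case (ii), negative association gives $E_p\exp(\sum_ja_jD_j)\le\prod_jE_p\exp(a_jD_j)$ whenever the $a_j$ have a common sign. Hoeffding's inequality, whose proof uses independence only through this bound, therefore applies to such sums. Splitting each entry of $\hat{\mathbf A}_i-\mathbf A_i$ by the signs of its coefficients yields $P_p(G_i^c)\le c\exp(-Mh/c)$.

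In case (iii), given $s$, the sampled covariates are $m$ independent draws from $f$. Apply the cell argument of Lemma 1 to them, using $\pi_j^{-1}\ge1$ and decreasing $\kappa$ if necessary. It shows that the mean of $P_p(G^c)$ over the covariates is at most $cM\exp(-M^{1/2}/c)$. Markov's inequality and the Borel–Cantelli lemma give $P_p(G^c)\le M^{-4}$ for all large $M$, with probability one. ∎

*Proof of Theorem 3.* Let $r_i=I_i(\hat t_i-\mu_i)$ and $\hat r_i=I_i(\hat t_i-\hat\mu_i)$. We claim that $E_p\|\hat{\mathbf r}-\mathbf r\|^2=o(M)$.

By (7)–(9), $E_p[(\hat\mu_i-\mu_i)^21_{G_i}]\to0$ uniformly in $i$. In cases (i)–(iii), (11) handles $G_i^c$. If instead $K(0)>0$, then for $i\in s$ the term $j=i$ of the criterion gives

$$
\frac{K(0)}{Mh}(\hat t_i-\hat\mu_i)^2\le Q_i(\hat{\boldsymbol\beta}_i)\le c .
$$

With (10), this gives $E_p[I_i(\hat\mu_i-\mu_i)^21_{G_i^c}]\le c/(Mh)$, and the claim follows.

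By A6, $|\Gamma_{ii}|\le c$ and $|\Gamma_{ij}|\le c/M$ for $i\ne j$, so $\|\boldsymbol\Gamma\|\le c$. Since $\|\mathbf r\|^2\le cM$, we get $E_p|\hat{\mathbf r}'\boldsymbol\Gamma\hat{\mathbf r}-\mathbf r'\boldsymbol\Gamma\mathbf r|=o(M)$. We may therefore replace $M^2\hat V$ by

$$
V^*=\sum_{i\in C}\Big(\Gamma_{ii}r_i^2+\frac{I_i\hat V_i}{\pi_i}\Big)+\sum_{i\ne j}\Gamma_{ij}r_ir_j .
$$

Conditioning on $s$ gives $E_pV^*=M^2\,\mathrm{AMSE}$, the coefficient of $V_i$ being $\pi_i\Gamma_{ii}+1=1/\pi_i$.

The terms of the first sum are bounded, and distinct terms have covariance a bounded multiple of $\pi_{ij}-\pi_i\pi_j$. Its variance is thus $O(M)$. For four distinct indices, $\operatorname{Cov}_p(r_ir_j,r_kr_l)$ is a bounded multiple of $\operatorname{Cov}_p(I_iI_j,I_kI_l)$, which is uniformly $o(1)$ by A7(b). There are $O(M^3)$ other quadruples, so the second sum has variance at most $cM^{-2}\{o(M^4)+O(M^3)\}=o(M^2)$. Hence $E_p|V^*-M^2\,\mathrm{AMSE}|=o(M)$. ∎

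## 4 Examples: Limits of the assumptions

Nothing in this section is used in the proofs above. We take $q=1$, $K(u)=\frac34(1-u^2)_+$ and $m=\lfloor M/2\rfloor$, and write $\rho=\delta/M^2$. The errors $\varepsilon_i$ are independent fair signs. Note that $\tilde t_y=\sum_{j\in s}\omega_j\hat t_j$, with weights $\omega_j$ that involve neither the study variable nor the subsamples.

### 4.1 Failure of the mean squared error formula

A line fitted through two nearby points extrapolates badly, which is why local linear regression can have infinite variance (Seifert and Gasser, 1996). We show that A6 and A7 allow such samples often enough to violate (4).

Take one element per cluster, $f$ uniform on $[0,1]$, $\mu=0$ and $h=M^{-1/5}$. Put $d=(\log M)^2/M$. By Chernoff's bound and the Borel–Cantelli lemma, with probability one the following hold for large $M$:

- the smallest covariate, $x_j$, is at most $d$;
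- some $x_k$ lies in $[2d,3d]$;
- at least $Mh/8$ covariates lie in $[h/4,h/2]$;
- at least $m$ covariates exceed $3h$.

Let $s_0$ consist of $j$, $k$ and $m-2$ clusters with covariates above $3h$. The design selects $s_0$ with probability $1/(M^2\log M)$, and otherwise takes a simple random sample. Simple random sampling satisfies A6 and A7. The mixture changes every inclusion probability by $o(M^{-2})$, and the moments in those assumptions are fixed polynomials in the inclusion probabilities. So A1–A9 and B1–B3 all hold.

Suppose $s=s_0$, and let $w_i$ be the coefficient of $t_k$ in $\hat\mu_i$. It vanishes unless $x_i\le2h$, in which case only $j$ and $k$ can enter the fit. Put $a=K(u_{ij})/(\pi_jh)$, $b=K(u_{ik})/(\pi_kh)$ and $g=x_k-x_j\in[d,3d]$. Solving (1) gives

$$
w_i=\frac{b\{\rho+ag(x_i-x_j)\}}{abg^2+\rho a\{1+(x_j-x_i)^2\}+\rho b\{1+(x_k-x_i)^2\}+\rho^2}.
$$

Every $w_i$ is nonnegative, and $w_j,w_k\le1$. For $x_i\in[h/4,h/2]$, both $a$ and $b$ are of exact order $1/h$. Since $\rho=o(d^2/h)$, the first term dominates the denominator, and $w_i\ge h/(cd)$. Therefore

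$$
\omega_k=\frac1{\pi_k}+\sum_{i\in C}\Big(1-\frac{I_i}{\pi_i}\Big)w_i\ge\frac{Mh^2}{cd}.
$$

Whatever the other errors are, at least one sign of $\varepsilon_k$ gives $|\tilde t_y-t_y|\ge\omega_k-1$ on $s_0$. For each large $M$, with $\xi$-probability at least $1/2$, we thus have

$$
mE_p\left(\frac{\tilde t_y-t_y}{M}\right)^2\ge\frac1{cM}\cdot\frac1{M^2\log M}\cdot\frac{M^2h^4}{d^2}=\frac{M^{1/5}}{c(\log M)^5}.
$$

By the reverse Fatou lemma, this happens for infinitely many $M$ with probability at least $1/2$. But $m\,\mathrm{AMSE}$ is bounded by (5), so (4) fails.

### 4.2 Failure of consistency without B2 or B3

In both examples, the first stage is simple random sampling and $h=M^{-1/4}$.

*Without B3.* Let $f$ be uniform and $\mu=0$. Give cluster $j$ the three values $t_j/3$ and $t_j/3\pm j^2$, and subsample two of them at random. Then $\hat t_j-t_j$ is uniform on $\{0,\pm3j^2/2\}$, and A1–A9, B1 and B2 hold.

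The proof of Theorem 1, applied to the bounded totals $1_{\{j>M/2\}}$ observed without error, gives $\sum_{j\in s,\,j>M/2}\omega_j=M/2+o_p(M)$. So, with design probability tending to one, some sampled $j>M/2$ has $\omega_j\ge1/2$. Given $s$ and the other subsamples, at least one of the three subsamples of that cluster yields $|\tilde t_y-t_y|\ge3M^2/16$. Consistency fails.

*Without B2.* Take one element per cluster. For $k\ge10$, consider $M=M_k=2^{k^2}$, and put $p=2^{-k}$ and $d=M^{-4/3}$. The intervals $H_k=[p-3h,p+3h]$ are disjoint. Choose a positive density on $[0,1]$ that, for each $k$, spreads mass $2^{-k}$ uniformly on the spike $[p,p+d]$, gives mass $1/M$ to $[p+h/3,p+h/2]$, and gives mass $M^{-2}$ to the rest of $H_k$.

Let $g_k$ be continuous with $|g_k|\le1$, equal to $(x-p)/d$ on the spike, and zero outside $[p-d,p+2d]$. For any signs $\sigma_k$, the function $\mu=\sum_k\sigma_kg_k/k$ is continuous, so A1–A9, B1 and B3 hold.

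Consider the following event, whose probability over the covariates and the sample tends to $1/(2e)$. Exactly one cluster $i_0$ lies in $H_k$ outside the spike; it lies in $[p+h/3,p+h/2]$ and is not sampled; and each outer third of the spike contains at least $2^{-k}M/12$ sampled clusters.

On this event, apply the estimator to the totals $g_k(x_j)$. Only the fits at $i_0$ and in the spike can be nonzero. Each uses exactly linear data, with coefficient vector $\boldsymbol\gamma=((x_i-p)/d,1/d)'$. The minimizer of (1) is therefore $\boldsymbol\gamma-\rho(\mathbf B_i+\rho\mathbf I)^{-1}\boldsymbol\gamma$, where $\mathbf B_i$ is the unpenalized moment matrix in (1). Its slope is at most $3/d$ in absolute value, so the normal equation for the intercept gives $|\hat\mu_i|\le4$ in the spike.

At $i_0$, pair sampled clusters from opposite outer thirds of the spike. Each pair is at least $d/3$ apart and has weights at least $1/(ch)$, so $\mathbf B_{i_0}\succeq2^{-k}Md^2\mathbf I/(ch)$. Hence

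$$
\hat\mu_{i_0}\ge\frac h{3d}-\frac{c2^kh}{M^3d^3}=\tfrac13M^{13/12}-c2^kM^{3/4}.
$$

By (2), the estimation error for these totals exceeds $M^{13/12}/4$ for large $k$. By linearity, at least one choice of $\sigma_k$ makes the error for the actual totals exceed $M^{13/12}/(4k)>M$ in absolute value.

Now choose the $\sigma_k$ as independent fair signs. Along $M_k$, the overall probability that $|\tilde t_y-t_y|>M$ is at least $1/(4e)-o(1)$. If design consistency held with probability one for every sign sequence, bounded convergence would send this probability to zero. So it fails for some continuous $\mu$.

## A Appendix: Assumptions

We restate A1–A9 of KBO. Conditions B1–B3 are in Section 2.

- **A1** *Under $\xi$, the $\varepsilon_i$ are independent, centered and uniformly bounded, with positive variances.*
- **A2** *The $x_i$ are independent draws from a density $f$ that is supported on, and positive throughout, a compact interval $[a_x,b_x]$. They are held fixed under $\xi$.*
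- **A3** *The function $\mu$ is continuous on that interval.*
- **A4** *The kernel is continuous and symmetric, has support $[-1,1]$, and integrates to one.*
- **A5** *We have $m/M\to\pi\in(0,1)$, $h\to0$ and $Mh^2/\log\log M\to\infty$.*
- **A6** *The $\pi_i$ and $\pi_{ij}$ are uniformly bounded away from zero, and $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(m^{-1})$.*
- **A7** *Uniformly over distinct $i,j,k,l\in C$:*
  - (a) $E_p[(I_i-\pi_i)(I_j-\pi_j)(I_k-\pi_k)(I_l-\pi_l)]=O(m^{-2})$;
  - (b) $E_p[(I_iI_j-\pi_{ij})(I_kI_l-\pi_{kl})]=o(1)$;
  - (c) $E_p[(I_i-\pi_i)^2(I_j-\pi_j)(I_k-\pi_k)]=O(m^{-1})$;
  - (d) $E_p[(I_i-\pi_i)(I_j-\pi_j)(I_k-\pi_k)]=O(m^{-2})$.
- **A8** *The cluster sizes have a common finite bound.*
- **A9** *Given $s$, the subsamples are nonempty and independent, and the law of each $s_i$ does not depend on $s$. The $\pi_{k|i}$ and $\pi_{kl|i}$ are uniformly bounded away from zero.*

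Our proofs use neither A7(c) nor the factor $\log\log M$ in A5.
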